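# WHICH DISTRIBUTIONAL POLICY EFFECTS ARE IDENTIFIED?

Claude

*Autonomous unpublished manuscript*

**Abstract**

This paper determines which policies have an identified effect on the distribution of an outcome in a nonseparable model with exogenous covariates, when the policy may use individual outcomes in any way. Heterogeneity can have any dimension. Response curves are Lipschitz, with gradients restricted by a given convex set that contains zero and has nonempty interior. For a scalar outcome, the counterfactual distribution is identified in every population if and only if the policy is equivalent to a lottery over means-tested schedules. These schedules tie the covariates to the *resulting* outcome, stay in the support of the data, and have slopes in the polar of the given set. Every other continuous policy is unidentified at every smooth, full-support conditional distribution whose quantile slopes are interior to that set. In particular, a gradually withdrawn subsidy that is tested against last period's outcome has an unidentified effect after any finite number of rounds, although its limiting effect is identified. With two or more outcomes, a continuous policy has an identified effect on their joint distribution only if it is equivalent to one that ignores outcomes.

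JEL Classification: C14, C21

Keywords: *Counterfactual Distribution, Nonseparable Model, Means Testing, Rank Invariance, Identification*

## 1 Introduction

In this paper, we ask which policies have distributional effects that can be learned from a cross section. The setting is the nonseparable model

$$Y=m(X,\varepsilon), \tag{1.1}$$

with covariates $X$ that are independent of the unobserved heterogeneity $\varepsilon$. A policy replaces $X$ by $X^*$, and thus $Y$ by $Y^*=m(X^*,\varepsilon)$. Rothe (2010) shows that if $X^*$ is also independent of $\varepsilon$ and stays in the support of $X$, the cumulative distribution function (CDF) of $Y^*$ is $F_Y^*(y)=\mathbb E(F_{Y|X}(y,X^*))$. His "dependent implementations" let $X^*$ depend on $X$. Our question is this: in which ways can $X^*$ also depend on the individual's *outcomes* without destroying identification?

Many policies have this feature. Benefits are withdrawn as income rises, tutoring goes to students with low scores, and doses are adjusted after a patient's response has been seen. Their effects appear to depend on the joint distribution of outcomes at different values of $X$, which a cross section does not reveal. One can fill the gap by assuming that individuals keep their rank, but this is a strong restriction on heterogeneity.

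Our contribution is a complete answer for models that restrict only the slopes of individual responses. We allow every rule, possibly randomized, that maps $X$ and the whole curve $m(\cdot,\varepsilon)$ into $X^*$. Suppose marginal effects are restricted to a convex set $C$ that contains zero and has nonempty interior. We show that $F_Y^*$ is identified in all populations if and only if the policy is equivalent to drawing a schedule $\xi$ independently of $\varepsilon$ and letting the individual settle where $X^*=\xi(Y^*)$. The schedule must stay in the support of $X$, and its slopes must lie in the polar set of $C$. In that case

$$F_Y^*(y)=\mathbb E\big(F_{Y|X}(y,\xi(y))\big). \tag{1.2}$$

If slopes are unrestricted, only constant schedules qualify, so Rothe's two conditions are necessary up to equivalence. A sign restriction alone admits means tests of arbitrary steepness.

Three further results show how sharp this boundary is. First, a continuous policy outside the class is unidentified at *every* regular distribution of the data. Second, timing matters: for a smooth subsidy that is withdrawn gradually, the simultaneous means test is identified while every finite number of rounds of the lagged test is not. Third, for the joint distribution of two or more outcomes, the class of continuous identified policies shrinks back to Rothe's, whatever the set $C$.

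To our knowledge, no such characterization has been given before. Stock (1989), Rothe (2010) and Chernozhukov, Fernández-Val, and Melly (2013) study changes in covariates that do not depend on outcomes. Heckman, Smith, and Clements (1997) and Kaji and Cao (2023) bound features of the joint distribution of two potential outcomes. The single-crossing argument behind (1.2) is not ours. Blomquist, Kumar, Liang, and Newey (2015), the closest econometric work, obtain such a formula for taxable income under a convex budget set, and the same device appears in auction theory (Wilson 1979; Anderson and Philpott 2002). What is new here is the converse, that no other policy is identified.

Two other papers are related. Chambers, Miller, Wang, and Wu (2025) show that nondegenerate semicontinuous functionals of a CDF that preserve maxima and minima are, up to a monotone transformation, crossing points with a fixed curve. This is an axiomatic counterpart of our theorem for deterministic rules and monotone curves in one variable. Our theorem allows randomization, several covariates, general slope restrictions and arbitrary supports, and needs no continuity of the policy. Kasy (2022) shows that the identification of average marginal effects given the outcome, due to Hoderlein and Mammen (2007), fails for vector outcomes because divergence-free flows are invisible. We borrow this idea for our last theorem.

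Section 2 sets up the model and introduces schedules. Section 3 contains the characterization, Section 4 applies it to lagged means tests and to several outcomes, and Section 5 works through an example. Section 6 concludes. Proofs are deferred to the Appendix.

## 2 Modelling Framework

### 2.1 Model

Covariates can be set to any value in a compact convex set $J\subset\mathbb R^d$ with nonempty interior. The distribution of $X$ is fixed throughout, and its support is an arbitrary closed set $J_0\subset J$. Until Section 4.2 the outcome is scalar. We call $g=m(\cdot,\varepsilon)$ the individual's *response curve*.

Let $C\subset\mathbb R^d$ be closed and convex, with nonempty interior and $0\in C$. Write $\sigma(v)=\sup_{p\in C}p^Tv\in[0,\infty]$. Let $\mathcal M$ be the set of Lipschitz functions $g:J\to\mathbb R$ such that, for some $\lambda\in(0,1)$ that may depend on $g$,

$$g(x')-g(x)\le\lambda\,\sigma(x'-x)\qquad\text{for all }x,x'\in J. \tag{2.1}$$

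Equivalently, $\nabla g\in\lambda C$ almost everywhere. The factor $\lambda$ makes slope bounds strict, and plays no role when $C$ is a cone. The set $\mathcal M$ contains the constants. It is closed under adding constants and under pointwise maxima ($\vee$) and minima ($\wedge$).

**Assumption 1.** *(i) $\varepsilon$ is independent of $X$. (ii) $m(\cdot,\varepsilon)\in\mathcal M$ almost surely.*

This assumption is maintained throughout. A *population* is a Borel probability measure $P$ on $\mathcal M$, endowed with the uniform norm. It implies the conditional CDF $F_{Y|X}(y,x)=P\{g:g(x)\le y\}$. Since the law of $g(x)$ is weakly continuous in $x$, the distribution of $(Y,X)$ determines this law at every $x\in J_0$. We write $P\sim P'$ if two populations imply the same law of $g(x)$ at every such point, which means that they generate the same data.

### 2.2 Objects of Interest

A *policy* is a known Markov kernel that draws $X^*\in J$ given $(X,g)$. It produces the outcome $Y^*=g(X^*)$. This covers rules of the form $X^*=\pi(X,Y)$, protocols that try several values of $x$ and adapt to the results, and self-selection based on $g$. A policy is *blind* if the kernel does not depend on $g$. Blind policies satisfy Rothe's independence condition.

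Let $\Lambda_g$ be the law of $Y^*$ given $g$, averaged over $X$ and the policy's randomization. It is concentrated on the range of $g$. In the population $P$, the law of $Y^*$ is $\Lambda_P=\int\Lambda_g\,dP(g)$. We use the following terms.

- A policy is *identified* if $P\sim P'$ implies $\Lambda_P=\Lambda_{P'}$.
- Two policies are *equivalent* if they have the same $\Lambda_g$ for every $g\in\mathcal M$.
- A policy is *continuous* if $z\mapsto\Lambda_{g+z}$ is weakly continuous for every $g$, where $z$ ranges over constants.

An identified policy also has identified effects on quantiles, the Lorenz curve and any other functional of the CDF.

### 2.3 Schedules

A *schedule* is a right-continuous function $\xi:\mathbb R\to J$ that prescribes covariates for each level of the outcome. It is *admissible* if

$$\sigma\big(\xi(y')-\xi(y)\big)\le y'-y\qquad\text{for all }y<y'. \tag{2.2}$$

In other words, its difference quotients lie in the polar set $\{v:\sigma(v)\le1\}$ of $C$. Table 1 gives three examples.

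Table 1: Slope restrictions and admissible schedules

| $C$ | Response curves | Admissible schedules |
|---|---|---|
| $\mathbb R^d$ | any Lipschitz function | constant |
| ball of radius $L$ | Lipschitz constant below $L$ | Lipschitz constant at most $1/L$ |
| $\{p:p_1\ge0\}$ | nondecreasing in $x_1$ | $\xi_1$ nonincreasing, other components constant |

Condition (2.2) says that $y-p^T\xi(y)$ is nondecreasing for each $p\in C$. As $C$ spans $\mathbb R^d$, an admissible schedule has left limits. By (2.1), the right-continuous function $y-g(\xi(y))$ increases at rate at least $1-\lambda$. Hence there is a unique number $T=T(g,\xi)$ such that

$$T\le y\iff g(\xi(y))\le y. \tag{2.3}$$

It satisfies $g(\xi(T))\le T\le g(\xi(T-))$. Let $X^*$ be the first point on the segment from $\xi(T)$ to $\xi(T-)$ at which $g$ equals $T$, so that $Y^*=T$.

For a continuous schedule, this is the unique solution of $X^*=\xi(Y^*)$ and $Y^*=g(X^*)$. At a jump, someone who would be above the threshold with the benefit and below it without receives a partial benefit that holds her at the threshold.

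A *schedule policy* draws a random admissible schedule $\xi$, with $(X,\xi)$ independent of $\varepsilon$, and assigns this $X^*$. A leading case is $\xi(y)=\pi(X,y)$. Blind policies correspond to constant schedules.

**Proposition 1.** *A schedule policy satisfies $\Lambda_g((-\infty,y])=\Pr(g(\xi(y))\le y)$ and (1.2). It is identified if its schedules take values in $J_0$.*

### 2.4 Estimation

At each $y$, formula (1.2) is Rothe's parameter for the blind policy $X^*=\xi(y)$. Given i.i.d. data $(Y_i,X_i,\xi_i)$ and his kernel estimator $\hat F_{Y|X}$, one can therefore use

$$\hat F_Y^*(y)=\frac1n\sum_{i=1}^n\hat F_{Y|X}(y,\xi_i(y)).$$

His asymptotic theory carries over directly in the following case.

**Proposition 2.** *Let $\mathcal Y$ be a finite union of fixed subsets of $\mathbb R$, on each of which $\xi(y)$ does not vary with $y$. Suppose that Assumptions 1–5 of Rothe (2010), on support, smoothness, kernel and bandwidth, hold with $X^*=\xi(y)$ for every $y\in\mathcal Y$. Then $\sqrt n(\hat F_Y^*-F_Y^*)$ converges weakly in $\ell^\infty(\mathcal Y)$ to a centered Gaussian process with covariance $\mathbb E(\psi(y)\psi(y'))$, where*

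$$\psi(y)=F_{Y|X}(y,\xi(y))-F_Y^*(y)+\frac{f_{\xi(y)}(X)}{f_X(X)}\big(\mathbb I\{Y\le y\}-F_{Y|X}(y,X)\big),$$

*and $f_X$ and $f_{\xi(y)}$ are the densities of $X$ and $\xi(y)$.*

One can take $\mathcal Y=\mathbb R$ for schedules with finitely many fixed brackets, and any finite set $\mathcal Y$ for general schedules.

## 3 The Class of Identified Policies

### 3.1 Preliminaries

We begin with a result that holds for all policies. Let

$$W=\sup_{P\sim P'}\ \sup_y\ \big|\Lambda_P((-\infty,y])-\Lambda_{P'}((-\infty,y])\big|$$

be the largest diameter that the identified set of $F_Y^*$ can have.

**Proposition 3.** *For every policy and every $y$ there is a probability measure $\nu_y$ on $J_0$ such that, in every population,*

$$\int F_{Y|X}(y-,x)\,d\nu_y(x)-7W\ \le\ F_Y^*(y)\ \le\ \int F_{Y|X}(y,x)\,d\nu_y(x)+7W.$$

No function of the distribution of the data can have a worst-case error below $W/2$. The proposition says that a simple average of conditional CDFs, with weights that depend only on the policy and the threshold, has error at most $7W$ whenever these CDFs are continuous. The constant does not depend on $d$, $C$ or $J_0$.

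### 3.2 Main Result

When $W=0$, the measures $\nu_y$ can be joined into a random admissible path. This leads to our main theorem.

**Theorem 1.** *Under Assumption 1, the following are equivalent for any policy.*

*(a) The policy is identified.*

*(b) $\Lambda_P=\Lambda_{P'}$ whenever $P\sim P'$ and each population consists of two equally likely, possibly identical, response curves.*

*(c) The policy is equivalent to a schedule policy whose schedules take values in $J_0$.*

The first row of Table 1 gives an immediate consequence.

**Corollary 1.** *If $C=\mathbb R^d$, a policy is identified if and only if it is equivalent to a blind policy with $X^*\in J_0$.*

When $J_0=J$, condition (b) reads

$$\Lambda_g+\Lambda_h=\Lambda_{g\vee h}+\Lambda_{g\wedge h}\qquad\text{for all }g,h\in\mathcal M. \tag{3.1}$$

Replacing two curves by their maximum and minimum amounts to imposing rank invariance. The theorem therefore also says when a policy simulation with fixed ranks can be trusted. For a schedule policy, any population that fits the data gives the right answer. For a policy not equivalent to one, fixing ranks gives the wrong answer in some population with just two types.

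The theorem also limits what identified targeting can achieve. At a given poverty line $\bar y$, an identified policy yields the same value of $F_Y^*(\bar y)$ as the blind policy $X^*=\xi(\bar y)$, in every population. Its advantage is that it can imitate different blind policies at different thresholds.

### 3.3 Identification at a Given Distribution

Theorem 1 concerns identification in all populations. One might hope that other policies are at least identified when the data are well behaved.

Call $F:\mathbb R\times J\to(0,1)$ *regular* if it is a CDF in its first argument, is continuously differentiable, and satisfies $\partial_yF>0$ and $-\nabla_xF/\partial_yF\in\operatorname{int}C$ everywhere. The last ratio is the slope of the conditional quantile. An example is the normal regression model $F(y,x)=\Phi(y-\beta^Tx)$ with $\beta\in\operatorname{int}C$.

**Theorem 2.** *Suppose a continuous policy is not identified. Then for every regular $F$ there are two populations that both have $F_{Y|X}=F$ on $\mathbb R\times J_0$ but imply different distributions of $Y^*$.*

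*If in addition $J_0=J$, $F$ is $C^\infty$, and $g\mapsto\Lambda_g$ is weakly continuous under uniform convergence, then both populations can be chosen to have $C^\infty$ response curves.*

A continuous policy is thus identified either at all distributions or at no regular one. The second statement shows that the failure does not rest on the kinks of $g\vee h$ and $g\wedge h$.

## 4 Applications

### 4.1 Lagged Means Tests

Benefits are often based on last period's outcome. Starting from $X_0=X$, let

$$Y_r=m(X_r,\varepsilon),\qquad X_{r+1}=\pi(X,Y_r),\qquad r=0,1,\dots$$

Stopping after $r$ rounds defines the policy $X^*=X_r$.

**Proposition 4.** *Let $J=J_0=[0,1]$ and $C=[-L,L]$. Let $\pi:J\times\mathbb R\to J$ be continuously differentiable, with $\pi(x,y)\ge x$ and $-1/L\le\partial_y\pi\le0$. Suppose that for some $y_0$, $(\pi(X,y_0)-X)\,\partial_y\pi(X,y_0)\neq0$ with positive probability. Then:*

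*(i) For every $r\ge1$, the distribution of $Y_r$ is unidentified at every regular $F$.*

*(ii) $Y_r$ converges almost surely, and its limit has the identified CDF $\mathbb E(F_{Y|X}(y,\pi(X,y)))$.*

The conditions describe a subsidy that is withdrawn gradually, and is actually being withdrawn from some recipients. The data reveal where such a program leads, but not the distribution at any step along the way.

### 4.2 Several Outcomes

Now let $Y\in\mathbb R^k$, with response curve $g=(g_1,\dots,g_k)\in\mathcal M^k$. The data reveal the joint law of $g(x)$ for each $x\in J_0$, and a policy may depend on all $k$ curves. The definitions of Section 2.2 apply with $\Lambda_g$ a law on $\mathbb R^k$ and $z\in\mathbb R^k$.

**Theorem 3.** *Let $k\ge2$. A continuous policy has an identified effect on the joint distribution of the outcomes if and only if it is equivalent to a blind policy with $X^*\in J_0$.*

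This holds however small $C$ is. Consider a benefit with continuous admissible schedules that is tested against income, so that the law of $\xi(y)$ varies with $y$. Its effect on the distribution of income is identified if the schedules stay in $J_0$. Its effect on the joint distribution of income and health is not, even though both are observed.

## 5 A Numerical Example

Let $X$ be uniform on $[0,1]$, let $C=[-1,1]$, and let $\xi(y)=1-y$, truncated to $[0,1]$. Population $P$ has two equally likely curves, $g(x)=x/2$ and $h(x)=1/4$. Population $P'$ has the curves $g\vee h$ and $g\wedge h$. The two generate the same data, and $P'$ is rank invariant.

By (1.2), the schedule policy gives the outcomes $1/4$ and $1/3$ with equal probability in both populations.

Under the lagged rule $X_{r+1}=1-Y_r$, we have $X_r\ge1/2$ for $r\ge1$. From then on, the types $h$ and $g\wedge h$ have outcome $1/4$, while the other two have

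$$Y_r=\tfrac13+\big(-\tfrac12\big)^r\big(Y_0-\tfrac13\big).$$

Here $Y_0=X/2$ under $P$ and $Y_0=\max(X/2,1/4)$ under $P'$. Table 2 gives the resulting exact values.

Table 2: Effects of a lagged means test in two indistinguishable populations

| Rounds | 1 | 2 | 3 | Limit |
|---|---|---|---|---|
| Effect on the mean under $P$ | 1/16 | 1/32 | 3/64 | 1/24 |
| Effect on the mean under $P'$ | 3/64 | 5/128 | 11/256 | 1/24 |
| Uniform distance between the CDFs | 1/4 | 1/4 | 1/4 | 0 |

Thus $W\ge1/4$ after every finite number of rounds, while $W=0$ for the limiting policy.

## 6 Conclusions

Under convex slope restrictions, the policies with an identified effect on the distribution of a scalar outcome are, up to equivalence, exactly the lotteries over admissible schedules within the support of the data. Their effects are obtained by letting the covariate in Rothe's formula vary with the threshold. Without slope restrictions, or for continuous policies with several outcomes, his class cannot be enlarged.

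The characterization concerns the whole distribution, and more policies can have an identified effect on the mean alone. We have not treated curvature restrictions, which are not preserved by both maxima and minima, nor derived sharp bounds for unidentified policies.

## A Proofs of Theorems and Propositions

A list $(g_1,\dots,g_N)$ stands for the population that gives mass $1/N$ to each entry. A number also denotes the corresponding constant curve. We write $S_y(g)=\Lambda_g((y,\infty))$.

### A.1 Proof of Proposition 1

The first claim is (2.3). Integrating it over $g$, which is independent of $\xi$, gives (1.2). If $\xi(y)\in J_0$, the right side of (1.2) is the same in any two populations with $P\sim P'$. $\square$

### A.2 Proof of Proposition 2

For a blind policy that satisfies his assumptions, Rothe (2010, Section 3.2 and proof of Theorem 1) shows that

$$\sqrt n\big(\hat F_Y^*(y)-F_Y^*(y)\big)=n^{-1/2}\sum_i\psi_i(y)+o_p(1)$$

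uniformly in $y$, where $\psi$ is as stated with $X^*$ in place of $\xi(y)$. He also shows that these functions form a Donsker class. Apply this on each of the finitely many sets that make up $\mathcal Y$. The claim follows because a finite union of Donsker classes is Donsker. $\square$

### A.3 Proof of Proposition 3

Let $W_0\le W$ be defined like $W$, but with $P$ and $P'$ restricted to lists of equal length. If $(g_1,\dots,g_N)\sim(h_1,\dots,h_N)$, then

$$\Big|\sum_i\Lambda_{g_i}(I)-\sum_i\Lambda_{h_i}(I)\Big|\le NW_0 \tag{A.1}$$

for every half-line $I$, open or closed. Fix $y$. We show that some probability measure $\nu_y$ on $J_0$ satisfies

$$\nu_y\{g>y\}-7W_0\le S_y(g)\le\nu_y\{g\ge y\}+7W_0\qquad\text{for all }g\in\mathcal M. \tag{A.2}$$

Integrating (A.2) over $g$ and taking complements gives the proposition.

*Step 1: Two curves.* Suppose that $h(x)>y$ at every $x\in J_0$ with $g(x)\ge y$. We claim that

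$$S_y(g)\le S_y(h)+5W_0. \tag{A.3}$$

By compactness, for all $t>y$ close enough to $y$, every $x\in J_0$ has $h(x)\ge t$ or $g(x)<y$. Put $\bar h=(h\wedge t)\vee y$ and $\bar g=g\vee\bar h$. Then

$$(g,\ \bar h)\sim(\bar g,\ g\wedge\bar h),\qquad(\bar g,\ h\vee t,\ h\wedge y)\sim(\bar g\vee t,\ h,\ y).$$

The first relation is clear. For the second, take $x\in J_0$. If $h(x)\ge t$, both lists equal $(g\vee t,h,y)$ at $x$. Otherwise $\bar g(x)=h(x)\vee y$, and both are permutations of $(t,h,y)$ at $x$.

Apply (A.1) to the first relation with $I=(t,\infty)$ and to the second with $I=[t,\infty)$. Each $\Lambda$ is concentrated on the range of its curve, so

$$\Lambda_g((t,\infty))\le\Lambda_{\bar g}((t,\infty))+2W_0,\qquad \Lambda_{\bar g}([t,\infty))\le\Lambda_h([t,\infty))+3W_0.$$

Combining these and letting $t\downarrow y$ gives (A.3).

*Step 2: Two lists.* Suppose that two lists of length $N$ satisfy

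$$\#\{i:g_i(x)\ge y\}\le\#\{i:h_i(x)>y\}\qquad\text{for all }x\in J_0.$$

Let $g_{(i)}(x)$ be the $i$th largest of the values $g_1(x),\dots,g_N(x)$, and define $h_{(i)}$ likewise. These curves are built from maxima and minima, so they lie in $\mathcal M$. Each pair $(g_{(i)},h_{(i)})$ satisfies the hypothesis of Step 1. By (A.1), sorting a list changes the sum of its values of $S_y$ by at most $NW_0$. Hence

$$\sum_iS_y(g_i)\le\sum_iS_y(h_i)+7NW_0. \tag{A.4}$$

*Step 3: The measure.* We use a counting argument in the style of Kelley (1959). Each inequality in (A.2) defines a weakly closed set of probability measures on the compact set $J_0$. It is therefore enough to satisfy finitely many of them.

Suppose some finite collection cannot be satisfied. The indicators involved take only finitely many patterns of values on $J_0$. By the minimax theorem for matrix games, some convex combination of the inequalities then fails strictly at every point mass. We can take the weights to be rational and clear denominators. This gives curves $g_1,\dots,g_a$ and $h_1,\dots,h_b$, with repetitions and with $N=a+b\ge1$, such that

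$$s:=\max_{x\in J_0}\Big(\#\{i:g_i(x)\ge y\}-\#\{j:h_j(x)>y\}\Big)<\sum_iS_y(g_i)-\sum_jS_y(h_j)-7NW_0.$$

Here $s$ is an integer with $-b\le s\le a$. If $s\ge0$, append $s$ copies of the constant $y+1$ to the second list. Otherwise append $-s$ copies to the first. Then fill both lists up to length $N$ with the constant $y-1$. The new lists satisfy the hypothesis of Step 2. Since $S_y(y+1)=1$ and $S_y(y-1)=0$, (A.4) gives

$$\sum_{i\le a}S_y(g_i)-\sum_{j\le b}S_y(h_j)\le s+7NW_0,$$

which is a contradiction. $\square$

### A.4 Proof of Theorem 1

Proposition 1 shows that (c) implies (a), and (a) trivially implies (b). Assume (b).

*Step 1: $W_0=0$.* By (b), replacing two entries of a list by their maximum and minimum leaves $\sum_i\Lambda_{g_i}$ unchanged. A fixed sequence of such replacements, as in bubble sort, sorts the list at every $x$ simultaneously. Two sorted lists that are related by $\sim$ agree entry by entry on $J_0$. Corresponding entries then have the same $\Lambda$, by (b) applied to populations with a single curve. Thus $W_0=0$, and (A.2) becomes

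$$\nu_y\{g>y\}\le S_y(g)\le\nu_y\{g\ge y\}. \tag{A.5}$$

Since $S_y(g)$ is nonincreasing in $y$, it follows that

$$\nu_{y'}\{g>y'\}\le\nu_y\{g\ge y\}\qquad\text{for all }y<y'\text{ and }g\in\mathcal M. \tag{A.6}$$

*Step 2: Coupling two thresholds.* We use the following form of a theorem of Strassen (1965). Let $\nu,\nu'$ be probability measures on a compact metric space and let $R$ be a closed set of pairs. Then there is a coupling of $(\nu,\nu')$ concentrated on $R$ if, for every closed set $A$,

$$\nu'(A)\le\nu\{x:(x,a)\in R\text{ for some }a\in A\}.$$

Fix $y<y'$ and let $R=\{(x,x')\in J_0^2:\sigma(x'-x)\le y'-y\}$. This set is closed because $\sigma$ is lower semicontinuous.

For $n\ge2$, let $\sigma_n$ be the support function of $(1-1/n)C\cap\{p:|p|\le n\}$. These functions are nonnegative, subadditive and Lipschitz, and they increase to $\sigma$. For a nonempty closed $A\subset J_0$, put

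$$g_n(x)=y'+\frac1n-\min_{a\in A}\sigma_n(a-x).$$

Then $g_n(x')-g_n(x)\le\sigma_n(x'-x)\le(1-1/n)\sigma(x'-x)$, so $g_n\in\mathcal M$. Since $g_n>y'$ on $A$, (A.6) gives $\nu_{y'}(A)\le\nu_y\{g_n\ge y\}$.

The sets $\{g_n\ge y\}$ decrease in $n$. If $x$ lies in all of them, the compact sets $\{a\in A:\sigma_n(a-x)\le y'-y+1/n\}$ are nonempty and nested. A common point $a$ satisfies $\sigma(a-x)\le y'-y$. Letting $n\to\infty$ therefore verifies Strassen's condition, so $(\nu_y,\nu_{y'})$ has a coupling on $R$.

*Step 3: The random schedule.* We proceed as in the construction of increasing processes by Kamae and Krengel (1978). For finitely many rationals, chain the couplings of consecutive thresholds into a Markov chain. Since $\sigma$ is subadditive, this gives variables $\zeta(q)$ with laws $\nu_q$ such that

$$\sigma(\zeta(q')-\zeta(q))\le q'-q\qquad\text{whenever }q<q'. \tag{A.7}$$

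For each finite set of rationals, these requirements define a nonempty weakly closed set of laws on the compact space $J_0^{\mathbb Q}$. By compactness, some law satisfies them for all rationals at once.

On the event of probability one where (A.7) holds, $q-p^T\zeta(q)$ is nondecreasing for every $p\in C$. As $C$ spans $\mathbb R^d$, the limit

$$\xi(y)=\lim_{q\downarrow y,\ q>y}\zeta(q)$$

exists for every $y$, lies in $J_0$, and is right-continuous in $y$. Taking limits in (A.7) shows that $\xi$ is admissible. Draw $\xi$ independently of $(X,\varepsilon)$.

*Step 4: Equivalence.* Fix $g\in\mathcal M$, write $T=T(g,\xi)$, and let $y<q<y'$ with $q$ rational. By (2.1) and limits of (A.7),

$$y-g(\xi(y))<q-g(\zeta(q))<y'-g(\xi(y')).$$

By (2.3), $T>y'$ therefore implies $g(\zeta(q))>q$, and $g(\zeta(q))\ge q$ implies $T>y$. Together with (A.5), this gives

$$\Pr(T>y')\le\nu_q\{g>q\}\le S_q(g)\le\nu_q\{g\ge q\}\le\Pr(T>y).$$

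Letting $q$ and $y'$ decrease to $y$ yields $S_y(g)=\Pr(T>y)$. Thus $T(g,\xi)$ has law $\Lambda_g$, which proves (c). $\square$

### A.5 Proof of Theorem 2

We first show that small perturbations of a regular $F$ are still generated by the model.

**Lemma 1.** *Let $F$ be regular and $M>0$. There is $\delta>0$ with the following property. If $V:\mathbb R\times J\to\mathbb R$ is $\delta$-Lipschitz, and constant on each of the sets $\{y\le-M\}$ and $\{y\ge M\}$, then $F+V$ is strictly increasing in $y$ and each of its level sets is the graph of a function in $\mathcal M$.*

*Proof.* Let $c>0$ be the minimum of $\partial_yF$ on $[-M,M]\times J$, and take $\delta<c/2$. On every compact strip, $F+V$ is Lipschitz and its difference quotients in $y$ are bounded below by a positive constant. As $y\to\pm\infty$, it converges uniformly in $x$ to constants, by Dini's theorem. Each level strictly between these constants therefore defines a bounded Lipschitz function $q$ on $J$.

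At an interior point where $q$ is differentiable, the constancy of $(F+V)(q(x),x)$ implies

$$\Big|\nabla q(x)+\frac{\nabla_xF}{\partial_yF}(q(x),x)\Big|\le\frac\delta c\,\big(1+|\nabla q(x)|\big)\,\mathbb I\{|q(x)|\le M\}.$$

On any compact strip, the values of $-\nabla_xF/\partial_yF$ form a compact subset of $\operatorname{int}C$. Hence for small $\delta$, depending only on $F$ and $M$, the gradient of each $q$ stays in a compact subset of $\operatorname{int}C$. Any such set lies in $\lambda C$ for some $\lambda<1$. $\square$

By Theorem 1, there are two-type populations $Q\sim Q'$ with $\Lambda_Q\ne\Lambda_{Q'}$. Add to every curve an independent constant $Z$ with a smooth density supported in $[-\eta,\eta]$, and call the results $Q_\eta$ and $Q'_\eta$. Then $Q_\eta\sim Q'_\eta$. Since the policy is continuous, $\Lambda_{Q_\eta}\ne\Lambda_{Q'_\eta}$ for small $\eta$.

If $Q=(g,h)$, the conditional CDF of $Q_\eta$ is

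$$G(y,x)=\tfrac12F_Z(y-g(x))+\tfrac12F_Z(y-h(x)).$$

It is Lipschitz, equals 0 for all small $y$ and equals 1 for all large $y$. By Lemma 1, for small $\alpha>0$ the function $(F-\alpha G)/(1-\alpha)$ is a conditional CDF whose quantile curves lie in $\mathcal M$. Let $P_\alpha$ be the law of the quantile curve at a uniformly distributed level. The populations

$$(1-\alpha)P_\alpha+\alpha Q_\eta\qquad\text{and}\qquad(1-\alpha)P_\alpha+\alpha Q'_\eta$$

both have conditional CDF $F$ on $J_0$. Their laws of $Y^*$ differ by $\alpha(\Lambda_{Q_\eta}-\Lambda_{Q'_\eta})\ne0$.

For the second statement, (3.1) fails for some pair $(g,h)$, and by continuity for all uniformly close pairs. We may take $g$ and $h$ to be smooth. To see this, replace $g(x)$ by $\int g((1-\tau)x+\tau u)\rho(u)\,du$, with $\rho$ a smooth density supported in $\operatorname{int}J$ and $\tau$ small, and do the same for $h$. This preserves (2.1).

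Next, let $\theta$ be a smooth function that vanishes near zero, has $0\le\theta'\le1$, and is uniformly close to the identity. Replace the pair by

$$\frac{g+h}2\pm\theta\Big(\frac{g-h}2\Big).$$

The gradients of these curves are convex combinations of $\nabla g$ and $\nabla h$, so the curves lie in $\mathcal M$. Their maximum and minimum are smooth because $|\theta|$ is smooth. Let $Q$ consist of the new pair and $Q'$ of its maximum and minimum. Then $G$ is smooth, and so are the curves of $P_\alpha$, by the implicit function theorem. $\square$

### A.6 Proof of Proposition 4

The schedule $\pi(X,\cdot)$ is admissible, and $y\mapsto g(\pi(X,y))$ is a contraction for every $g\in\mathcal M$. Hence $(X_r,Y_r)$ converges to the solution $(X_\infty,Y_\infty)$ of the schedule policy. Part (ii) follows from Proposition 1.

The policy $X^*=X_r$ is continuous. By Theorem 2, it is enough for part (i) to show that it is not identified. Suppose it is. By Theorem 1, it is then equivalent to a schedule policy $\xi$, whose schedules are $1/L$-Lipschitz.

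Fix $y$ and consider the curve $g(x)=y+tx$ as $t\downarrow0$. Under the lagged policy, $(Y_r-y)/t=X_r\to\pi(X,y)$. Under the schedule policy, $(T-y)/t=\xi(T)\to\xi(y)$. So $\xi(y)$ and $\pi(X,y)$ have the same law for every $y$. By Proposition 1, the policies $X^*=X_r$ and $X^*=X_\infty$ are equivalent. In particular, $\mathbb E(X_r-X_\infty)=0$ for the curve $g(x)=y_0+tx$ and all $t\in(0,L)$.

For this curve and $j\ge1$, the mean value theorem gives

$$X_j-X_\infty=t\,\big(\partial_y\pi(X,y_0)+o(1)\big)\,(X_{j-1}-X_\infty),$$

uniformly in $X$ as $t\downarrow0$. Therefore

$$t^{-r}\,\mathbb E(X_r-X_\infty)\to\mathbb E\big[\partial_y\pi(X,y_0)^r\,(X-\pi(X,y_0))\big].$$

The integrand has a constant sign and is nonzero with positive probability. The limit is thus nonzero, which is a contradiction. $\square$

### A.7 Proof of Theorem 3

Under a blind policy, the law of $Y^*$ is the conditional law of $Y$ given $X=x$, averaged over the law of $X^*$. This proves sufficiency. Now let the policy be continuous and identified. Below, $\partial_j$ is the derivative in $y_j$, taken in the sense of distributions on $\mathbb R^k$.

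*Step 1: One outcome at a time.* Fix $j$ and $b\in\mathbb R^{k-1}$. Consider individuals whose $j$th curve is some $g\in\mathcal M$ and whose other outcomes are constant at $b$. Restricted to them, the policy is an identified policy for a scalar outcome. Write $y=(y_j,b)$. By Theorem 1 and Proposition 1, there are probability measures $\nu^j_y$ on $J_0$ with

$$\Lambda_{(g,b)}\{Y_j^*\le y_j\}=\nu_y^j\{g\le y_j\}. \tag{A.8}$$

Applying (A.8) to $g+y_j$ shows that $y\mapsto\nu_y^j\{g\le0\}$ is Borel. The sets $\{g\le0\}$ are closed under intersection and generate the Borel sets of $J$. Hence $y\mapsto\nu^j_y$ is a Borel kernel.

*Step 2: A linear map.* Consider a finite combination $\sum_ic_i(P_i-P_i')$ of populations. It has a signed conditional law of $Y$ at each $x\in J_0$, and a signed law of $Y^*$. If the former vanishes for all $x\in J_0$, then separating positive from negative terms and normalizing gives two populations related by $\sim$. The latter then vanishes too. So the signed law of $Y^*$ is a well-defined linear function $\ell$ of the signed conditional laws.

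Let $V:\mathbb R^k\times J\to\mathbb R$ be Lipschitz with compact support. We claim that the signed conditional density $\partial_jV$ is in the domain of $\ell$, and that

$$\ell(\partial_jV)=\partial_j\int V(y,x)\,d\nu_y^j(x). \tag{A.9}$$

Let $F^0(y_j,x)=\Phi(y_j-\beta^Tx)$ with $\beta\in\operatorname{int}C$. Draw $b$ uniformly from a cube of volume $v$, large enough that $V$ vanishes when $b$ is outside it. Given $b$, let the $j$th curve be a uniformly drawn quantile curve of

$$F^0(y_j,x)+\alpha v\,V((y_j,b),x),$$

and let the other outcomes equal $b$. By Lemma 1, this defines a population for small $\alpha>0$.

Compare it with the population for $\alpha=0$. The conditional densities of $Y$ differ by $\alpha\,\partial_jV$. By (A.8), the CDFs of $Y_j^*$ given $b$ differ by $\alpha v\int V\,d\nu^j_y$. Since $b$ has density $1/v$, this proves (A.9).

*Step 3: The measures do not depend on $y$.* Let $a$ be a Lipschitz function on $J$ and put $A_j(y)=\int a\,d\nu^j_y$. For $i\ne j$ and $\varphi\in C_c^\infty(\mathbb R^k)$, we have $\partial_j(a\,\partial_i\varphi)=\partial_i(a\,\partial_j\varphi)$. By (A.9),

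$$\partial_j(A_j\,\partial_i\varphi)=\partial_i(A_i\,\partial_j\varphi).$$

Taking $\varphi=y_i$ on an arbitrarily large ball gives $\partial_jA_j=0$, for every $j$. Taking $\varphi=y_iy_j$ on such a ball then gives $A_j=A_i$ almost everywhere. All partial derivatives of this common function vanish, so it is almost everywhere constant.

Let $a$ range over a countable set of Lipschitz functions that is dense in the continuous functions on $J$. We obtain one probability measure $\nu$ on $J_0$ with $\nu_y^j=\nu$ for all $j$ and almost all $y$. Thus (A.9) becomes

$$\ell(\partial_jV)=\int\partial_jV(\cdot,x)\,d\nu(x). \tag{A.10}$$

*Step 4: General curves.* Let $g\in\mathcal M^k$, and let $Z$ have a density $\rho\in C_c^\infty(\mathbb R^k)$. Compare the population of curves $g+Z$ with the population of constant curves $Z$. Their conditional densities differ by

$$\rho(y-g(x))-\rho(y)=\sum_j\partial_jV_j(y,x),\qquad V_j(y,x)=-g_j(x)\int_0^1\rho(y-tg(x))\,dt.$$

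Each $V_j$ is Lipschitz with compact support. In the second population, $Y^*=Z$ under any policy. By (A.10) and linearity, $\mathbb E(\Lambda_{g+Z})$ therefore has density $\int\rho(y-g(x))\,d\nu(x)$.

Let the support of $\rho$ shrink to the origin. By continuity of the policy, $\Lambda_g$ is the law of $g(X^*)$ with $X^*$ drawn from $\nu$. The policy is thus equivalent to a blind one with $X^*\in J_0$. $\square$
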